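\documentclass[aps,pra,reprint,amsfonts,amssymb,amsmath,nofootinbib]{revtex4-1}
\usepackage{amsthm,mathtools,dsfont}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{crl}{Corollary}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Pf}{\operatorname{Pf}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\id}{\mathds{1}}
\newcommand{\mcl}{\mathcal{L}}
\newcommand{\mco}{\mathcal{O}}
\newcommand{\mcp}{\mathcal{P}}
\newcommand{\mcf}{\mathcal{F}}
\newcommand{\mci}{\mathcal{I}}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\fin}{\mathrm{end}}
\newcommand{\pk}{\mathsf{N}}

\begin{document}

\title{Near-optimal free-fermionic measurements of few-body observables\\ enabled by feed-forward}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Matchgate shadows estimate an $n$-mode observable $O$ of Majorana degree $2k$ with variance $\mco(n^k\|O\|_\infty^2)$, and this is tight for that protocol. Here we ask how well any free-fermionic circuit can do when $O$ is known in advance. For fixed $k\geq2$, we show that one round of mid-circuit measurement and feed-forward gives variance $\mco(n^{k-1}\|O\|_\infty^2)$ on every state. Among unbiased free-fermionic protocols this is optimal in the worst case, up to a constant for $k=2$ and a factor $\mco(\log^2n)$ otherwise. The lower bound allows Gaussian ancillas, unlimited feed-forward and joint measurements of many copies. For two-body Hamiltonians of bounded local strength, however dense, we estimate the energy per mode with variance $\mco(1)$, whereas ancilla-free matchgate circuits without feed-forward can require $\Omega(n)$. On the maximally mixed input, one round with ancillas is within polylogarithmic factors of optimal for every homogeneous quartic observable. For such an observable of unit norm on 100 modes, the guaranteed variance on arbitrary states falls from about $19\,600$ to $221$.
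\end{abstract}

\maketitle

\section{Introduction}

A quantum computer that has prepared a state of interacting electrons must still be asked for its energy. For molecules, the number of repetitions this takes is among the main obstacles to a useful calculation~\cite{gonthier}. Free-fermionic (matchgate) circuits are the natural tool for the readout, since they implement every change of orbitals and can be compiled efficiently.

The best understood use of these circuits is in classical shadows~\cite{hkp,zrm,wan}. West, Chang, Coffman, Larocca and Cerezo~\cite{west} recently proved that matchgate shadows estimate any observable $O$ of Majorana degree $2k$ with variance $\mco(n^k\|O\|_\infty^2)$. The power $n^k$ is attained by a single monomial. It is also unavoidable for single-copy schemes that must estimate \emph{all} monomials of degree $2k$~\cite{zrm,king}; see also Refs.~\cite{bonet,mcnulty}. These lower bounds do not apply to energy estimation, where there is one observable and we know it beforehand. Many schemes adapt the measurement or the estimator to the Hamiltonian~\cite{huggins,yen,majsak}, often with large numerical gains. To our knowledge, none has been shown to improve the worst-case power of $n$, and no limit was known on what adaptive free-fermionic circuits could achieve.

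In this work we determine the optimal power: for every fixed $k\geq 2$ it is $k-1$. To attain it, we interrupt a matchgate shadow after a third of the modes have been read, and use the outcomes to choose the basis for the rest. For two-body Hamiltonians this replaces $n^2$ by $n$. If their local strength is bounded, it makes the cost of the energy per mode independent of $n$. The idea of using feed-forward to measure an operator that becomes solvable once some commuting quantities are fixed is due to Izmaylov and co-workers~\cite{izmaylov,patel}. Our variance analysis builds on the sign-flip multipliers of Ref.~\cite{west}.

Most of our work goes into the converse. One might hope to gain another power of $n$ from each further round of feed-forward, or from measuring several copies together. We prove that this is impossible. For homogeneous quartic observables, and variance measured on the maximally mixed state, we prove it for each observable separately.

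\section{Preliminaries}

Let $\gamma_1,\dots,\gamma_N$, with $N=2n$, be Majorana operators on $n$ modes. For $S=\{s_1<\dots<s_j\}$ put $\Gamma_S=(-i)^{j(j-1)/2}\gamma_{s_1}\cdots\gamma_{s_j}$, and let $\mcl_j$ be the real span of the monomials of degree $j$. We identify $\mcl_j$ with the space of $j$-forms by
\begin{equation}
x\in\textstyle\bigwedge^j\R^N\ \longleftrightarrow\ \Gamma(x)=\sum_Sx_S\Gamma_S .
\end{equation}
The Euclidean norm of the coefficients is $|x|$, and $2^{-n}\Tr[\Gamma(x)\Gamma(y)]=\langle x,y\rangle$. States and target observables commute with parity. The letters $C$ and $c$ denote positive constants that depend only on $k$.

Let $O_{[\mu]}$ be the sum of the terms of $O$ that contain $\gamma_\mu$, so that $\|O_{[\mu]}\|_\infty=\frac12\|[O,\gamma_\mu]\|_\infty$. Besides the operator norm we use
\begin{equation}
\|O\|_\loc^2=\sum_{\mu=1}^N\|O_{[\mu]}\|_\infty^2 .
\end{equation}
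The \emph{local strength} of a Hamiltonian is $\max_\mu\|H_{[\mu]}\|_\infty$. It is an operator norm, and can be bounded even when every mode interacts with every other.

A \emph{plane} is a 2-form $b=u\wedge w$ with $u,w$ orthonormal, and $P_b$ is the projector onto their span. The $\pm1$-valued observable $\Gamma(b)$ gives the occupation of one rotated mode. We regard 2-forms as antisymmetric matrices when convenient. A Gaussian state has a covariance matrix $M_{\mu\nu}=\langle\Gamma_{\{\mu,\nu\}}\rangle$, $\mu<\nu$, with $\|M\|_\infty\leq1$ and hence $|M|^2\leq n$. By Wick's theorem, the expectation of $\Gamma(x)\in\mcl_{2k}$ in that state is
\begin{equation}\label{eq:wick}
f_x(M)=\sum_Sx_S\Pf(M_S)=\frac{\langle x,M^{\wedge k}\rangle}{k!}.
\end{equation}
Gaussian unitaries and occupation measurements take Gaussian states to Gaussian states~\cite{terhal,bravyi}.

A \emph{free-fermionic protocol} on $K$ copies receives $\rho^{\otimes K}$ and may add any number of ancilla modes in a Gaussian state. It applies a finite sequence of Gaussian unitaries and single-mode occupation measurements to all of these modes. Each operation may depend on $O$, on random coins and on all earlier outcomes. The output $\hat o$ is any function of the coins and outcomes. The protocol is \emph{unbiased} if $\E[\hat o]=\Tr(\rho O)$ for every $\rho$.

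Two subclasses will appear. A \emph{sequential} protocol treats the copies one at a time and passes only classical data between them. A \emph{one-rotation} protocol takes one copy and no ancillas, applies a Gaussian unitary drawn from an arbitrary distribution, and reads all the modes. Basis-rotation schemes~\cite{huggins,yen}, with the fragment chosen at random, are of the latter kind. So are matchgate shadows, for which Ref.~\cite{west} proves
\begin{equation}\label{eq:west}
\Var[\hat o]\leq\frac32\binom{2n}{2k}\binom nk^{-1}\|O\|_\infty^2
\end{equation}
when $O\in\mcl_{2k}$ and $k\leq n/2$. As usual, a single-shot variance $v$ gives precision $\varepsilon$ with failure probability $\delta$ from $\mco((1+v/\varepsilon^2)\log(1/\delta))$ shots, by taking a median of means~\cite{hkp}.

\section{Results}\label{sec:results}

We begin with the protocol. Let $O=\sum_Sc_S\Gamma_S$ have degree at most $2k$, and put $m=\lceil n/3\rceil$. Choose a uniformly random set $\pi$ of $m$ disjoint pairs of Majorana indices, and call the other $N-2m$ indices \emph{free}. A set of size $2j$ is \emph{retained} if it consists of $j-1$ pairs of $\pi$ and two free indices. This has probability
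\begin{equation}\label{eq:r}
r_j=\binom m{j-1}\binom{N-2m}2\Big/\binom N{2j}.
\end{equation}
Define
\begin{equation}\label{eq:Opi}
O_\pi=c_\emptyset\id+\sum_{j=1}^k\frac1{r_j}\sum_{\substack{|S|=2j\\ S\text{ retained}}}c_S\Gamma_S .
\end{equation}
One shot consists of three steps.
\begin{enumerate}
\item Measure the commuting observables $\Gamma_e$, $e\in\pi$.
\item Substitute the outcomes into $O_\pi$. What remains is a constant plus a quadratic operator in the free Majoranas. Compute its normal modes.
\item Rotate to those modes, read them, and output the resulting eigenvalue of $O_\pi$.
\end{enumerate}
No ancillas are used. Each of the two rotations has linear depth on a line, as does the single rotation of a matchgate shadow. For $k\geq2$, step 2 takes $\mco(n^{k+1})$ arithmetic operations.

\begin{theorem}\label{thm:upper}
Let $k\geq2$ and $n\geq3k$, and let $O$ be an even observable of degree at most $2k$. The protocol above is unbiased, and on every state
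\begin{equation}\label{eq:upper}
\Var[\hat o]\leq Cn^{k-1}\min\{\|O\|_\infty^2,\|O\|_\loc^2\}.
\end{equation}
For $O\in\mcl_4$ the variance is at most $(2.3+o(1))\,n\|O\|_\infty^2$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:upper} (sketch)]
A matchgate shadow sees a monomial only when all $k$ of its pairs are guessed correctly. We need to guess only $k-1$ of them, because the last pair is measured exactly. Thus $r_k$ has order $n^{1-k}$. The probability of retaining two monomials depends only on their overlap. For homogeneous $O$, it follows that $\E[O_\pi^2]$ is obtained from $O^2$ by multiplying each homogeneous component by a number that is at most $1/r_k$. At fixed degree, such multipliers are bounded independently of $n$. Appendix~\ref{app:upper} gives the details.
\end{proof}

If $H$ has local strength $g$, then $\|H/n\|_\loc^2\leq2g^2/n$. The case $k=2$ therefore gives the following.

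\begin{crl}\label{crl:density}
Let $n\geq6$, and let $H$ be even, of degree at most four and of local strength $g$. The protocol estimates $\Tr(\rho H)/n$ with variance at most $Cg^2$ on every state.
\end{crl}

Our second result shows that the power in Eq.~\eqref{eq:upper} is optimal for either norm.

\begin{theorem}\label{thm:lower}
Let $k\geq2$ and let $n$ be sufficiently large. There are $O_1,O_2\in\mcl_{2k}$ with $\|O_1\|_\infty=\|O_2\|_\loc=1$ for which the following hold. Here $\ell=\log^2n$, except that $\ell=1$ for $O_1$ when $k=2$.
\begin{enumerate}
\item[(a)] Every unbiased free-fermionic protocol for $O_i$ on $K$ copies has variance at least $cn^{k-1}/(\ell K)$ on the maximally mixed state.
\item[(b)] Suppose a free-fermionic protocol, biased or not, estimates $O_i$ within $\varepsilon$ with probability at least $2/3$ on every state. If $\varepsilon\leq cn^{-k}$, or if the protocol is sequential and $\varepsilon\leq c/\|O_i\|_\infty$, then
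\begin{equation}
K\geq\frac{c\,n^{k-1}}{\ell\,\varepsilon^2}.
\end{equation}
\item[(c)] Every unbiased one-rotation protocol for $O_2$ has variance at least $cn^k$ on the maximally mixed state. For $k\geq3$ the same holds for $O_1$.
\end{enumerate}
\end{theorem}

In particular, for $\varepsilon\leq c$, the worst-case cost of a two-body observable of unit norm under sequential free-fermionic protocols is $\Theta(n/\varepsilon^2)$ copies. Part (c) shows that, for $k\geq3$, no tailoring of a single rotation improves the order of Eq.~\eqref{eq:west}.

\begin{proof}[Proof of Theorem~\ref{thm:lower} (sketch)]
Perturb the maximally mixed state in the direction $\Gamma(x)$. What a transcript reveals about the perturbation is $f_x(M)$, where $M$ is the covariance of a purifying system conditioned on that transcript. Maximising over $M$ is too crude. For random quartic $x$ it gives $f_x=\mco(|x|)$~\cite{hastings,herasymenko}, and hence no growth with $n$.

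We instead follow $M$ through the experiment. It is a bounded martingale, and each occupation measurement changes it by a multiple of one plane. A protocol therefore has a budget of about $n$ planes per copy, however many measurements it makes. Pfaffians are affine along planes, so the information gained is an exact sum over these steps. Feed-forward lets the protocol choose each plane after seeing the current gradient of $f_x$. We control this by splitting the history into $\mco(\log n)$ time scales. On each scale, the relevant part of the gradient is fixed before the planes that test it are chosen. For suitable random $x$, every scale contributes $\mco(n^{1-k}|x|^2)$. See Appendices~\ref{app:lower} and~\ref{app:details}.
\end{proof}

For quartic observables, the same method identifies the cost of each individual $O$. A \emph{packing} is a finite family of planes $b_i$ with weights $p_i\geq0$ such that $\sum_ip_iP_{b_i}\leq I$. For $O=\Gamma(o)\in\mcl_4$, define
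\begin{equation}\label{eq:W}
W(O)=\inf\Big\{\sum_ip_i|A_i|^2:\ o=\sum_ip_i\,b_i\wedge A_i\Big\},
\end{equation}
where the infimum is over packings and 2-forms $A_i$.

\begin{theorem}\label{thm:instance}
Let $n\geq2$ and $O\in\mcl_4$, and evaluate variances on the maximally mixed state. Every unbiased free-fermionic protocol on $K$ copies satisfies
\begin{equation}
K\Var[\hat o]\geq c\,W(O)/\log^2n .
\end{equation}
There is an unbiased single-copy protocol, with Gaussian ancillas and one round of feed-forward, for which $\Var[\hat o]\leq C\,W(O)\log^2n$.
\end{theorem}

For a single-copy protocol, this variance equals the second moment averaged over a basis of input states. By this measure, further rounds and quantum memory together save at most a factor $\mco(\log^4n)$, whatever the quartic observable.

\section{Application to the Hubbard and SYK models}

Take $n=100$. For $O\in\mcl_4$ of unit norm, Eq.~\eqref{eq:west} guarantees a variance of about $19\,600$. Our explicit bound, Eq.~\eqref{eq:explicit}, gives $221$.

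Ref.~\cite{west} considers the energy per mode $h=h_2+h_4$ of an open 50-site Hubbard chain with hopping $1$ and interaction $4$, and obtains the variance bound $6542$. Here $\|h_2\|_\infty<0.63$, and $h_4$ consists of 50 disjoint monomials with coefficients of magnitude $0.01$. Equations~\eqref{eq:B4} and~\eqref{eq:B2} bound the second moments of the two parts by $1.351$ and $0.914$. Our protocol therefore has
\begin{equation}
\Var[\hat h]\leq\big(\sqrt{1.351}+\sqrt{0.914}\big)^2<4.5
\end{equation}
on every state. Much of this gap is slack in the earlier bound, since the actual variance of matchgate shadows on the maximally mixed state is about $66$. A sparse model like this one can also be measured cheaply by grouping its terms.

Dense interactions are where feed-forward is needed. Consider the Sachdev--Ye--Kitaev (SYK) Hamiltonian $H=n^{-3/2}\Gamma(x)$, with $x$ a standard Gaussian 4-form. With probability at least $1-e^{-cn}$, its local strength is $\mco(1)$ and $\|H/n\|_\loc^2=\Theta(1/n)$, by Lemma~\ref{lem:random} below. It is also a multiple of the observable $O_2$ of Theorem~\ref{thm:lower}. For the energy per mode, every unbiased one-rotation protocol therefore has worst-case variance $\Omega(n)$, however the Hamiltonian is divided into fragments. One round of feed-forward gives $\mco(1)$. No unbiased free-fermionic protocol does better than $\Omega(1/\log^2n)$ per copy.

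\section{Discussion}

We have shown that, for a known observable of fixed degree $2k$, the worst-case sample-complexity of free-fermionic measurements grows as $n^{k-1}$, up to logarithms. The improvement over shadows has two costs. The data serve only the chosen observable, and the unmeasured modes must stay coherent while a matrix is diagonalised. Whether the saving is worthwhile on a given device will depend on that delay.

Several questions remain. We do not know whether the logarithms can be removed. Our lower bound for biased protocols with quantum memory requires inverse-polynomial precision. Theorem~\ref{thm:lower}(c) does not cover ancillas, nor the operator-norm problem at $k=2$. Finally, Theorem~\ref{thm:instance} concerns the maximally mixed input, and we have no efficient algorithm for the decomposition in Eq.~\eqref{eq:W}. A good heuristic for that decomposition would give a systematic way to design measurements for a given molecule.

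\clearpage
\onecolumngrid
\appendix

\section{Some combinatorics of partial matchings}\label{app:upper}

In this appendix we prove Theorem~\ref{thm:upper}. Write $\mcp_j$ for the projection onto degree $j$. We first need a fixed-degree version of the multiplier argument of Ref.~\cite{west}.

\begin{lemma}\label{lem:mult}
If $A$ has degree at most $d$, then $\|\mcp_j(A)\|_\infty\leq C_d\|A\|_\infty$ for every $j$. Consequently, for $O=\sum_Sc_S\Gamma_S\in\mcl_d$ and any function $\beta$ on $\{0,\dots,d\}$,
\begin{equation}\label{eq:mult}
\Big\|\sum_{S,T}\beta(|S\cap T|)\,c_Sc_T\Gamma_S\Gamma_T\Big\|_\infty\leq C_d'\max_i|\beta(i)|\,\|O\|_\infty^2 .
\end{equation}
The constants depend only on $d$.
\end{lemma}

\begin{proof}
Conjugation by $\Gamma_{[N]}\gamma_\mu$ negates $\gamma_\mu$ and fixes the other Majoranas. Apply these conjugations independently, each with probability $(1-s)/2$, where $s\in[0,1]$. The result is a unital positive contraction $\mathcal N_s$ with $\mathcal N_s(A)=\sum_{j\leq d}s^j\mcp_j(A)$. Interpolating this polynomial at $d+1$ fixed values of $s$ proves the first claim. The product $\Gamma_S\Gamma_T$ has degree $2d-2|S\cap T|$. The sum in Eq.~\eqref{eq:mult} is therefore $\sum_i\beta(i)\mcp_{2d-2i}(O^2)$, and the second claim follows from the first.
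\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The operator $O_\pi$ commutes with each $\Gamma_e$, $e\in\pi$, and the two stages together measure an eigenbasis of $O_\pi$. Hence $\E[\hat o]=\E_\pi\Tr(\rho O_\pi)=\Tr(\rho O)$ and $\E[\hat o^2]=\E_\pi\Tr(\rho O_\pi^2)$.

We may drop the constant term of $O$. The map $O\mapsto(\E_\pi\Tr\rho O_\pi^2)^{1/2}$ is a seminorm. By Lemma~\ref{lem:mult}, applied to $O$ and to each $O_{[\mu]}$, passing to a homogeneous component increases $\|O\|_\infty$ and $\|O\|_\loc$ by at most a constant factor. It thus suffices to treat $O\in\mcl_{2j}$ with $1\leq j\leq k$.

By permutation symmetry, the probability that $S$ and $T$ are both retained has the form $r_j^2\beta(|S\cap T|)$. Thus
\begin{equation}
B:=\E_\pi[O_\pi^2]=\sum_{S,T}\beta(|S\cap T|)\,c_Sc_T\Gamma_S\Gamma_T,\qquad 0\leq\beta\leq1/r_j\leq Cn^{j-1},
\end{equation}
where the last inequality follows from Eq.~\eqref{eq:r}. Lemma~\ref{lem:mult} gives $\|B\|_\infty\leq Cn^{j-1}\|O\|_\infty^2$.

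For the local norm, fix $\pi$ and a retained set $S$. At most $r_j\binom N{2j}$ of the $\binom{N-2j}{2j}$ sets disjoint from $S$ are retained. Hence $\beta(0)\leq\binom N{2j}/\binom{N-2j}{2j}\leq C$. Put $\beta'(i)=(\beta(i)-\beta(0))/i$ for $i\geq1$, and $\beta'(0)=0$. Then
\begin{equation}
B=\beta(0)O^2+\sum_\mu\ \sum_{S,T\ni\mu}\beta'(|S\cap T|)\,c_Sc_T\Gamma_S\Gamma_T .
\end{equation}
Lemma~\ref{lem:mult} bounds the term indexed by $\mu$ by $Cn^{j-1}\|O_{[\mu]}\|_\infty^2$. Also $2jO=\sum_\mu O_{[\mu]}$, so $\|O\|_\infty^2\leq N\|O\|_\loc^2$. We obtain $\|B\|_\infty\leq C(n+n^{j-1})\|O\|_\loc^2$. Since $k\geq2$, this proves Eq.~\eqref{eq:upper}.

Now let $O\in\mcl_4$ and write $u=N-2m$. Monomials with odd overlap anticommute and cancel from $B$. Given that $S$ is retained, a set $T$ with overlap two, or zero, is retained with probability
\begin{equation}
q_1=\frac{\binom{u-2}2+m-1}{6\binom{N-4}2}\qquad\text{or}\qquad q_2=\frac{(m-1)\binom{u-2}2}{\binom{N-4}4},
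\end{equation}
respectively. The two summands in the numerator of $q_1$ count the sets that share the measured pair of $S$ and those that share its free indices. Therefore
\begin{equation}\label{eq:B4}
B=r_2^{-1}(\mcp_0+q_1\mcp_4+q_2\mcp_8)(O^2).
\end{equation}
Put $\mathcal T_a=\mathcal N_{a^{1/4}}$. On $O^2$, the multiplier in parentheses equals $\mathcal T_{q_1}+(q_2-q_1^2)\mcp_8$, and $\mcp_8=2\mathcal T_0-4\mathcal T_{1/2}+2\mathcal T_1$. Since $0\leq O^2\leq\|O\|_\infty^2\id$, this yields
\begin{equation}\label{eq:explicit}
\Var[\hat o]\leq r_2^{-1}\big(1+4|q_2-q_1^2|\big)\|O\|_\infty^2 .
\end{equation}
As $n\to\infty$ we have $r_2^{-1}\sim9n/4$, $q_1\to2/27$ and $q_2\to0$. The last claim follows because $\frac94(1+\frac{16}{729})<2.3$.
\end{proof}

For $O\in\mcl_2$, the same reasoning gives, for some $q\in[0,1]$,
\begin{equation}\label{eq:B2}
B=r_1^{-1}\big((1-q)\mcp_0(O^2)+qO^2\big)\leq r_1^{-1}\|O\|_\infty^2\id .
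\end{equation}
At $n=100$ the values used in the main text are $r_1^{-1}\approx2.302$, $r_2^{-1}\approx220.04$, $q_1\approx0.07342$ and $q_2\approx0.004641$.

\section{Proof of the optimality results}\label{app:lower}

We first reduce an arbitrary protocol to a martingale of covariance matrices. We then state two technical lemmas, whose proofs are deferred to Appendix~\ref{app:details}, and deduce Theorems~\ref{thm:lower} and~\ref{thm:instance}.

A \emph{trajectory} is a finite sequence $(M_t,p_t,b_t)$ of 2-forms, numbers and planes on $\R^N$, adapted to a filtration $(\mcf_t)$ on a finite probability space, with the following properties.
\begin{enumerate}
\item[(T1)] $M_0=0$, $\|M_t\|_\infty\leq1$, and $\Pf((M_t)_S)$ is a martingale for every set $S$ of even size.
\item[(T2)] $M_t-M_{t-1}=\alpha_t\sqrt{p_t}\,b_t$, where $|\alpha_t|\leq1$ and $0\leq p_t\leq4$.
\item[(T3)] $\E[\sum_{s>t}p_sP_{b_s}\mid\mcf_t]\leq I$ for every $t$.
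\end{enumerate}
Write $Df(M)[b]$ for a directional derivative. For a $2k$-form $x$ define
\begin{equation}
\mci(x)=\sup_{\text{trajectories}}\E\sum_tp_t\big(Df_x(M_{t-1})[b_t]\big)^2 .
\end{equation}

\begin{lemma}\label{lem:fisher}
Let $\rho_\theta=2^{-n}(\id+\theta\Gamma(x))$. For any free-fermionic protocol applied to $\rho_\theta^{\otimes K}$, the Fisher information of the transcript at $\theta=0$ is at most $2K\mci(x)$.
\end{lemma}

\begin{proof}
We may fix the coins. Purify the maximally mixed input using $KN$ reference Majoranas $\gamma'_\mu$, in the Gaussian state $\Psi$ stabilised by all $-i\gamma_\mu\gamma'_\mu$. Multiplying stabilisers shows that $\Gamma_S\Psi=(-1)^k\Gamma'_S\Psi$ when $|S|=2k$.

After $t$ measurements, the conditional state of all the modes is Gaussian. Let $\mathbf M_t$ be the covariance matrix of the reference, and let $M_t^{(i)}$ be its diagonal block for copy $i$. Even reference observables commute with every operation of the protocol, so their conditional expectations are martingales. This gives (T1) for each block. Moving $\Gamma(x)$ to the reference also gives, for each transcript $\omega$,
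\begin{equation}
\partial_\theta\Pr\nolimits_\theta(\omega)\big|_{\theta=0}=(-1)^k\Pr\nolimits_0(\omega)\sum_{i=1}^Kf_x(M^{(i)}_\fin).
\end{equation}
The Fisher information is thus $\E[Z_\fin^2]$, where $Z_t=\sum_if_x(M_t^{(i)})$ is a martingale starting at zero.

Unitaries do not change $\mathbf M$. Suppose the protocol measures $-i\gamma_a\gamma_{a'}$ and obtains $z=\pm1$. Let $\Sigma$ be the covariance of all the modes just before this measurement. By Wick's theorem, the reference covariance changes by
\begin{equation}
\Delta\mathbf M_{\mu\nu}=\frac{z\,(\Sigma_{\mu a'}\Sigma_{\nu a}-\Sigma_{\mu a}\Sigma_{\nu a'})}{1+z\Sigma_{aa'}} .
\end{equation}
Hence $\Delta\mathbf M_t=\lambda_t\mathbf b_t$ for a plane $\mathbf b_t$ in $\R^{KN}$. We have $0\leq\lambda_t\leq2$ because covariances are contractions. Orthogonality of martingale increments gives
\begin{equation}\label{eq:budget}
\E\Big[\sum_{s>t}\lambda_s^2P_{\mathbf b_s}\,\Big|\,\mcf_t\Big]=\E[\mathbf M_\fin\mathbf M_\fin^{\mathsf T}\mid\mcf_t]-\mathbf M_t\mathbf M_t^{\mathsf T}\leq I .
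\end{equation}

Fix $t$. The $i$th diagonal block of $P_{\mathbf b_t}$ has rank at most two. Call its two largest eigenvalues $\alpha_i^2\geq\beta_i^2$. Then $\alpha_i^2\leq1$ and $\sum_i\alpha_i^2\leq\Tr P_{\mathbf b_t}=2$. The $i$th block of $\mathbf b_t$ equals $\alpha_i\beta_ib_t^{(i)}$, where $b_t^{(i)}$ is the suitably oriented plane of the two eigenvectors. Put $p_t^{(i)}=\lambda_t^2\beta_i^2$, so that (T2) holds. The matrix $p_t^{(i)}P_{b_t^{(i)}}$ is at most the $i$th block of $\lambda_t^2P_{\mathbf b_t}$, so Eq.~\eqref{eq:budget} gives (T3). Each copy therefore defines a trajectory.

Finally, $b\wedge b=0$ for a plane, so by Eq.~\eqref{eq:wick} the function $f_x$ is affine along planes. The Cauchy--Schwarz inequality gives
\begin{equation}
(Z_t-Z_{t-1})^2=\Big(\sum_i\alpha_i\sqrt{p_t^{(i)}}\,Df_x(M_{t-1}^{(i)})[b_t^{(i)}]\Big)^2\leq2\sum_ip_t^{(i)}\big(Df_x(M_{t-1}^{(i)})[b_t^{(i)}]\big)^2 .
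\end{equation}
Sum over $t$ and take expectations.
\end{proof}

If a protocol is unbiased for $\Gamma(o)$, its mean on $\rho_\theta$ is $\theta\langle x,o\rangle$. The Cram\'er--Rao inequality then gives, on the maximally mixed state,
\begin{equation}\label{eq:cr}
\Var[\hat o]\geq\frac{\langle x,o\rangle^2}{2K\mci(x)}\qquad\text{for every }x\neq0 .
\end{equation}

To bound $\mci$, we introduce a norm on linear maps $G$ from 2-forms to a Euclidean space:
\begin{equation}
\pk(G)^2=\sup_{\text{packings}}\sum_ip_i|G(b_i)|^2 .
\end{equation}
We will use three of its properties. First, $|G(b)|\leq\pk(G)$ for every plane $b$. Second, for a 2-form $A$ and a plane $b=u\wedge w$ we have $\langle A,b\rangle^2=(u^{\mathsf T}Aw)^2\leq\frac12\Tr(A^{\mathsf T}AP_b)$. Summing over a packing, and then over the components of $G$, gives
\begin{equation}\label{eq:bessel}
\pk(G)\leq|G|,
\end{equation}
where $|G|$ is the Hilbert--Schmidt norm. Third, let $\sigma$ be a stopping time of a trajectory. By (T3), the later planes form a packing when each $p_t$ is multiplied by its conditional probability. Hence
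\begin{equation}\label{eq:future}
\E\Big[\sum_{t>\sigma}p_t|G(b_t)|^2\,\Big|\,\mcf_\sigma\Big]\leq\pk(G)^2\qquad\text{if $G$ is $\mcf_\sigma$-measurable.}
\end{equation}

The next lemma allows $G$ to evolve with the trajectory. Its Hilbert-space case is a form of the vector Carleson embedding with logarithmic loss~\cite{nptv}. We need the norm $\pk$, and give a direct proof by dyadic chaining in the manner of Rademacher and Menshov.

\begin{lemma}\label{lem:chain}
Let $n\geq2$. Along a trajectory, let $G_t$ be a martingale of linear maps with $G_0=0$. Suppose that $\pk(G_t)^2\leq nR$ always, and that
\begin{equation}\label{eq:variation}
\E\sum_j\pk(G_{\sigma_{j+1}}-G_{\sigma_j})^2\leq R
\end{equation}
for every nondecreasing sequence of stopping times. Then $\E\sum_tp_t|G_{t-1}(b_t)|^2\leq CR\log^2n$.
\end{lemma}

In particular, suppose that the martingale has the form $G_t=G(M_t)$, with $G(0)=0$ and $\pk(G(M)-G(M'))\leq a|M-M'|$ for all contractions $M,M'$. Then the hypotheses hold with $R=a^2n$, because $\E\sum_j|M_{\sigma_{j+1}}-M_{\sigma_j}|^2\leq\E|M_\fin|^2\leq n$.

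Our hard observables are random. Let $y$ be a standard Gaussian $(2k-1)$-form on the coordinates $2,\dots,N$, and put $x_1=e_1\wedge y$. Let $x_2$ be a standard Gaussian $2k$-form on $\R^N$. For 2-forms $A=(A_1,\dots,A_{k-2})$, define the $\R^N$-valued map $G_A$ by $\langle v,G_A(b)\rangle=\langle y,v\wedge b\wedge A_1\wedge\dots\wedge A_{k-2}\rangle$. Set
\begin{equation}
\kappa_1=\sup_{|A_j|\leq1}\pk(G_A),\qquad\kappa_2=\sup_{|A_j|\leq1}\langle x_2,A_1\wedge\dots\wedge A_k\rangle .
\end{equation}
For $Q\in\mathrm O(N)$ put $b_j=Qe_{2j-1}\wedge Qe_{2j}$. Let $\mathcal D_Qx$ be the vector with entries $\langle x,b_{j_1}\wedge\dots\wedge b_{j_k}\rangle$, $j_1<\dots<j_k$.

\begin{lemma}\label{lem:random}
For $k\geq2$ and large $n$, all of the following hold with probability at least $1-e^{-cn}$.
\begin{enumerate}
\item[(i)] $|x_1|^2=\Theta(n^{2k-1})$ and $|x_2|^2=\Theta(n^{2k})$.
\item[(ii)] $\|\Gamma(x_1)\|_\infty^2\leq Cn^{2k-1}$, and $\|\Gamma(x_2)_{[\mu]}\|_\infty^2\leq Cn^{2k-1}$ for every $\mu$.
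\item[(iii)] $\kappa_1,\kappa_2\leq Cn$.
\item[(iv)] $\sup_Q|\mathcal D_Qx_1|^2\leq C(n^{k-1}+n^2)$ and $\sup_Q|\mathcal D_Qx_2|^2\leq Cn^k$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix forms satisfying Lemma~\ref{lem:random}. We first show that
\begin{equation}\label{eq:key}
\mci(x_i)\leq C\ell\,n^{1-k}|x_i|^2,\qquad i=1,2 .
\end{equation}
The functions $G$ and $\phi$ below have entries that are linear combinations of Pfaffians. They are therefore martingales along any trajectory.

For $x_2$, take $G(M)(b)=Df_{x_2}(M)[b]=\langle x_2,M^{\wedge(k-1)}\wedge b\rangle/(k-1)!$. Replace the factors $M$ by $M'$ one at a time, and use Eq.~\eqref{eq:bessel} together with $|M|,|M'|\leq\sqrt n$. This gives $\pk(G(M)-G(M'))\leq\kappa_2n^{(k-2)/2}|M-M'|$. Lemma~\ref{lem:chain} yields $\mci(x_2)\leq Cn^{k+1}\log^2n$, which is Eq.~\eqref{eq:key}.

For $x_1$, let $\iota$ denote contraction with $e_1$. Expanding the Pfaffians along their first row gives
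\begin{equation}
f_{x_1}(M)=\langle\iota M,\phi(M)\rangle,\qquad\text{where}\quad\langle v,\phi(M)\rangle=\frac{\langle y,v\wedge M^{\wedge(k-1)}\rangle}{(k-1)!} .
\end{equation}
We have $|\iota M|\leq1$ and $|\iota b|^2=(P_b)_{11}$. With $G(M)(b)=D\phi(M)[b]$, the product rule therefore gives
\begin{equation}\label{eq:product}
\big(Df_{x_1}(M)[b]\big)^2\leq2(P_b)_{11}|\phi(M)|^2+2|G(M)(b)|^2 .
\end{equation}
Fix a trajectory and put $\mathcal J=\E\sum_tp_t|G(M_{t-1})(b_t)|^2$. Since $\phi$ is affine along planes and $\phi(0)=0$, property (T2) gives $\E|\phi(M_\fin)|^2\leq\mathcal J$. Let $\phi_t^*=\max_{s\leq t}|\phi(M_s)|^2$. Summation by parts, (T3) and Doob's inequality give
\begin{equation}
\E\sum_tp_t(P_{b_t})_{11}\phi^*_{t-1}=\E\sum_{s\geq1}(\phi_s^*-\phi_{s-1}^*)\sum_{t>s}p_t(P_{b_t})_{11}\leq\E\,\phi^*_\fin\leq4\mathcal J .
\end{equation}
By Eq.~\eqref{eq:product}, $\mci(x_1)$ is thus at most $10$ times the supremum of $\mathcal J$ over trajectories.

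If $k=2$, the map $G$ is constant, and Eq.~\eqref{eq:future} gives $\mathcal J\leq\kappa_1^2\leq Cn^2$. If $k\geq3$, then $G(0)=0$ and $\pk(G(M)-G(M'))\leq\kappa_1n^{(k-3)/2}|M-M'|$, so Lemma~\ref{lem:chain} gives $\mathcal J\leq Cn^k\log^2n$. In both cases Eq.~\eqref{eq:key} follows.

Now rescale $x_i$ to $o_i$, so that $O_i=\Gamma(o_i)$ has the normalisation in the theorem. The coefficient norm never exceeds the operator norm. Together with Lemma~\ref{lem:random}(i)--(ii), this gives $c\leq|o_i|\leq1$. Dropping the index $i$, we have $\mci(o)\leq C\ell n^{1-k}$.

\emph{Part (a).} Take $x=o$ in Eq.~\eqref{eq:cr}.

\emph{Part (b).} Let $\rho_\theta=2^{-n}(\id+\theta O)$ and $\theta_0=3\varepsilon/|o|^2$. The target values on $\rho_0$ and $\rho_{\theta_0}$ differ by $3\varepsilon$. Provided $\rho_{\theta_0}$ is a state, the two transcript distributions must therefore have total variation distance at least $1/3$.

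Suppose first that the protocol is sequential. The condition $\varepsilon\leq c/\|O\|_\infty$ ensures that $\rho_{\theta_0}$ is a state. Given the earlier data, the outcome distribution of the next copy is affine in $\theta$. Its $\chi^2$-divergence from the distribution at zero is thus $\theta_0^2$ times the Fisher information, and so is at most $2\theta_0^2\mci(o)$. Relative entropy is bounded by $\chi^2$-divergence. The chain rule and Pinsker's inequality give $2K\theta_0^2\mci(o)\geq2/9$, as required.

Suppose instead that the protocol is arbitrary and $\varepsilon\leq cn^{-k}$. Since $\sum_S|o_S|\leq\binom N{2k}^{1/2}$, we may assume $2\theta_0\sum_S|o_S|\leq1$. For $0\leq\theta\leq\theta_0$, the operator $\rho_{2\theta}$ is then a mixture of $2^{-n}\id$ and states $2^{-n}(\id\pm\Gamma_S)$. Each of these is diagonal in some Gaussian basis, so $\rho_{2\theta}$ is a mixture of Gaussian states. Write
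\begin{equation}
\rho_{\theta+\delta}=\tfrac12\rho_{2\delta}+\tfrac12\rho_{2\theta} .
\end{equation}
Append to the transcript a label for each copy, recording whether it was $\rho_{2\delta}$ or, if not, which Gaussian state it was. This cannot reduce the Fisher information about $\delta$, and the distribution of the labels does not depend on $\delta$. Given the labels, the Gaussian copies are ancillas and at most $K$ copies of $\rho_{2\delta}$ remain. By Lemma~\ref{lem:fisher}, the Fisher information $F(\theta)$ is therefore at most $8K\mci(o)$ throughout $[0,\theta_0]$. The total variation distance is at most $\frac12\int_0^{\theta_0}\sqrt{F(\theta)}\,d\theta\leq\theta_0\sqrt{2K\mci(o)}$, which again gives the claim.

\emph{Part (c).} For a fixed rotation $Q$, the outcomes $z_j=\pm1$ are independent and uniform on $\rho_0$. The logarithmic derivative of their probability at $\theta=0$ is $\sum_{j_1<\dots<j_k}(\mathcal D_Qo)_{j_1\dots j_k}z_{j_1}\cdots z_{j_k}$. The Fisher information of any one-rotation protocol is thus at most $\sup_Q|\mathcal D_Qo|^2$. By Lemma~\ref{lem:random}(i) and (iv), this is at most $Cn^{-k}$ for $O_2$, and also for $O_1$ when $k\geq3$. The Cram\'er--Rao inequality completes the proof.
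\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:instance}]
For a 4-form $x$ and a 2-form $A$, define the 2-form $x(A)$ by $\langle x(A),A'\rangle=\langle x,A\wedge A'\rangle$. Put $J(x)=\sup\sum_ip_i|x(b_i)|^2$, where the supremum is over packings.

\emph{Lower bound.} Here $Df_x(M)[b]=\langle x(M),b\rangle$, and we apply Lemma~\ref{lem:chain} to $G_t=\langle x(M_t),\cdot\rangle$. By Eq.~\eqref{eq:bessel} and orthogonality of increments, the left side of Eq.~\eqref{eq:variation} is at most
\begin{equation}
\E|x(M_\fin)|^2\leq\E\sum_tp_t|x(b_t)|^2\leq J(x).
\end{equation}
An antisymmetric contraction $M$ is a combination of $n$ orthogonal planes with coefficients in $[-1,1]$, so $|x(M)|^2\leq nJ(x)$. The lemma therefore gives $\mci(x)\leq CJ(x)\log^2n$.

Consider the set of forms $\sum_ip_ib_i\wedge A_i$, where $(p_i,b_i)$ is a packing and $\sum_ip_i|A_i|^2\leq1$. It is convex, since two packings can be concatenated after multiplying their weights by $s$ and $1-s$. It is symmetric and contains the coordinate 4-forms. Its gauge is $\sqrt W$, and its support function is $\sqrt J$ by the Cauchy--Schwarz inequality. Duality of finite-dimensional norms gives $W(O)=\sup_{x\neq0}\langle x,o\rangle^2/J(x)$. The lower bound now follows from Eq.~\eqref{eq:cr}.

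\emph{Upper bound.} Choose a decomposition in Eq.~\eqref{eq:W} of cost at most $2W(O)$, with $b_i=u_i\wedge w_i$. The weights of a packing are at most one. Form a random set $\mathcal S$ by including each $i$ independently with probability $p_i$, and put $\xi=\max\{1,\|\sum_{i\in\mathcal S}P_{b_i}\|_\infty\}$. The vectors
\begin{equation}
u_i/\sqrt{2\xi},\quad w_i/\sqrt{2\xi}\quad(i\in\mathcal S),\qquad e_\mu/\sqrt2\quad(1\leq\mu\leq N)
\end{equation}
have outer products summing to at most $I$, so their Gram matrix is at most the identity. They are consequently the projections onto $\R^N$ of orthonormal vectors $\tilde u_i,\tilde w_i,\tilde e_\mu$ in a larger space. Realise the additional coordinates by maximally mixed ancilla modes.

Let $\tilde b_i=\tilde u_i\wedge\tilde w_i$, and let $\tilde A_i$ be $A_i$ with each $e_\mu$ replaced by $\tilde e_\mu$. First measure all the $\Gamma(\tilde b_i)$, with outcomes $z_i$. Then measure the quadratic operator $4\xi\sum_{i\in\mathcal S}z_i\Gamma(\tilde A_i)$ and output the result. This is a measurement of $\Gamma(\tilde o)$, where $\tilde o=4\xi\sum_{i\in\mathcal S}\tilde b_i\wedge\tilde A_i$.

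Tracing out the ancillas deletes every monomial that contains an ancilla index. It therefore projects $\tilde o$ onto $\bigwedge^4\R^N$, giving $\sum_{i\in\mathcal S}b_i\wedge A_i$. The average of this over $\mathcal S$ is $o$, so the protocol is unbiased. On the maximally mixed state its variance is
\begin{equation}
\E|\tilde o|^2=16\,\E\Big[\xi^2\sum_{i\in\mathcal S}|A_i|^2\Big]\leq16\,\E[(1+\xi)^2]\sum_ip_i|A_i|^2 ,
\end{equation}
because forcing $i$ into $\mathcal S$ raises $\xi$ by at most one. The matrix Chernoff bound~\cite{tropp} states that a sum of independent $N\times N$ random matrices lying between $0$ and $I$, with total mean at most $I$, has norm at least $s\geq e$ with probability at most $N(e/s)^s$. Hence $\E[(1+\xi)^2]\leq C\log^2n$.
\end{proof}

\section{Remaining technicalities}\label{app:details}

It remains to prove Lemmas~\ref{lem:chain} and~\ref{lem:random}.

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
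Use the clock $\tau_t=\sum_{s\leq t}p_s$. Taking the trace in (T3) gives $\E\,\tau_\fin\leq n$. Let $\sigma_j$ be the first time at which $\tau_t\geq j$, or the final time if there is none.

For a step $t$, put $j=\lfloor\tau_{t-1}\rfloor$, so that $\sigma_j<t\leq\sigma_{j+1}$. Let $j_l=2^l\lfloor j/2^l\rfloor$ and $d=\lceil2\log_2n\rceil$. Then
\begin{equation}\label{eq:split}
G_{t-1}=(G_{t-1}-G_{\sigma_j})+\sum_{l=0}^{d-1}\big(G_{\sigma_{j_l}}-G_{\sigma_{j_{l+1}}}\big)+G_{\sigma_{j_d}} .
\end{equation}
For each of these $d+2$ terms, viewed as a process $X_t$, we bound the contribution $\E\sum_tp_t|X_t(b_t)|^2$.

\emph{First term.} The steps in $(\sigma_j,\sigma_{j+1}]$ have total weight at most $5$, since each $p_t\leq4$. Doob's inequality for the submartingale $\pk(G_t-G_{\sigma_j})$ and Eq.~\eqref{eq:variation} bound the contribution by
\begin{equation}
5\sum_j\E\max_{\sigma_j\leq t\leq\sigma_{j+1}}\pk(G_t-G_{\sigma_j})^2\leq20R .
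\end{equation}

\emph{Level $l$.} This term is either zero or equal to $\Delta_a=G_{\sigma_{a2^l}}-G_{\sigma_{(a-1)2^l}}$ for an odd integer $a$. The map $\Delta_a$ is known at time $\sigma_{a2^l}$ and is used only at later steps. By Eqs.~\eqref{eq:future} and~\eqref{eq:variation}, the contribution is at most $\sum_a\E\,\pk(\Delta_a)^2\leq R$.

\emph{Last term.} This term is zero unless $j_d=a2^d$ for some $a\geq1$. That requires $\tau_\fin\geq a2^d$, an event that is decided at time $\sigma_{a2^d}$. By Eq.~\eqref{eq:future}, the contribution is at most
\begin{equation}
nR\sum_{a\geq1}\Pr(\tau_\fin\geq a2^d)\leq n^2R/2^d\leq R .
\end{equation}

Minkowski's inequality applied to Eq.~\eqref{eq:split} bounds the total by $(d+1+\sqrt{20})^2R$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:random}]
We use Gaussian concentration~\cite{vershynin}: an $a$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $s$ with probability at most $2e^{-s^2/2a^2}$. This proves (i). The functions $\kappa_1$, $\kappa_2$ and $\sup_Q|\mathcal D_Qx_i|$ are $C$-Lipschitz, so for (iii) and (iv) it is enough to bound their means.

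\emph{Part (ii).} Let $Y=\Gamma(y)$ and $L=\binom{N-1}{2k-1}$. Each operator norm in (ii) is distributed as $\|Y\|_\infty$. Let $Y'$ be an independent copy of $Y$. We have $\E[Y^2]=L\id$. The operators $(Y\pm Y')/\sqrt2$ are again independent copies of $Y$, and their anticommutator is $Y^2-Y'^2$. By Jensen's inequality,
\begin{equation}\label{eq:decouple}
\E\|Y\|_\infty^2\leq L+\E\|Y^2-Y'^2\|_\infty=L+\E\|\{Y,Y'\}\|_\infty .
\end{equation}
Let $Y_S$ be the sum of the terms of $Y$ that commute with $\Gamma_S$. Since the degree is odd, these are the terms having odd overlap with $S$. Then $\{Y,Y'\}=2\sum_Sy'_S\Gamma_SY_S$ and $(\Gamma_SY_S)^2=Y_S^2$.

The number of sets $S$ having odd overlap with each of two given sets depends only on the overlap of those two sets, and is at most $CL/n$. Lemma~\ref{lem:mult} therefore gives $\|\sum_SY_S^2\|_\infty\leq C(L/n)\|Y\|_\infty^2$.

For Hermitian $D\times D$ matrices $X_j$ and independent standard Gaussians $\zeta_j$, one has~\cite{tropp}
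\begin{equation}
\E\Big\|\sum_j\zeta_jX_j\Big\|_\infty\leq\sqrt{2\ln(2D)}\,\Big\|\sum_jX_j^2\Big\|_\infty^{1/2} .
\end{equation}
Apply this conditionally on $Y$, with $D=2^n$. Equation~\eqref{eq:decouple} becomes $\E\|Y\|_\infty^2\leq L+C\sqrt L\,\E\|Y\|_\infty$, and hence $\E\|Y\|_\infty^2\leq CL$.

For concentration, group the monomials by their first $2k-2$ indices. Those in one group anticommute, so the norm of their sum is the Euclidean norm of their coefficients. There are at most $CL/n$ groups. Thus $y\mapsto\|\Gamma(y)\|_\infty$ is $C\sqrt{L/n}$-Lipschitz, and $\|Y\|_\infty\leq C\sqrt L$ except with probability $e^{-cn}$. A union bound over $\mu$ gives (ii).

\emph{Part (iii).} Write $\mathsf w(\mathcal A)=\E\sup_{a\in\mathcal A}\langle\zeta,a\rangle$ for the Gaussian width. We use a form of Chevet's inequality. If $\mathcal A_1,\dots,\mathcal A_r$ lie in Euclidean unit balls and $\Lambda$ is a linear map on the tensor product of those spaces, then
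\begin{equation}\label{eq:chevet}
\E\sup_{a_j\in\mathcal A_j}\langle\zeta,\Lambda(a_1\otimes\dots\otimes a_r)\rangle\leq\sqrt r\,\|\Lambda\|_\infty\sum_j\mathsf w(\mathcal A_j).
\end{equation}
This follows from the Sudakov--Fernique comparison of Gaussian processes~\cite{vershynin}, since $|\bigotimes_ja_j-\bigotimes_ja_j'|^2\leq r\sum_j|a_j-a_j'|^2$.

Exterior multiplication of total degree at most $2k$ has norm at most $C$, and the unit ball of 2-forms has width at most $N$. Equation~\eqref{eq:chevet} therefore gives $\E\,\kappa_2\leq Cn$.

For $\kappa_1$, consider
\begin{equation}
\mathcal V=\Big\{\sum_ip_i\,v_i\otimes b_i:\ (p_i,b_i)\text{ a packing},\ v_i\in\R^N,\ \sum_ip_i|v_i|^2\leq1\Big\}.
\end{equation}
Its support function is $\pk$, so by Eq.~\eqref{eq:bessel} it lies in the unit ball. Every packing has $\sum_ip_i\leq n$, and hence $\sum_ip_i|v_i|\leq\sqrt n$. By Eq.~\eqref{eq:chevet},
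\begin{equation}
\mathsf w(\mathcal V)\leq\sqrt n\ \E\sup_{|v|,|u|,|w|\leq1}\langle\zeta,v\otimes(u\wedge w)\rangle\leq Cn .
\end{equation}
Now $\kappa_1$ is the supremum of $\langle y,\Lambda(V\otimes A_1\otimes\dots\otimes A_{k-2})\rangle$ over $V\in\mathcal V$ and $|A_j|\leq1$. Here $\Lambda$ is exterior multiplication followed by restriction to the coordinates $2,\dots,N$. Another use of Eq.~\eqref{eq:chevet} gives $\E\,\kappa_1\leq Cn$.

\emph{Part (iv).} For a bounded set $\mathcal A$ of matrices, let $\mathsf n(s)$ be its covering number at radius $s$ in the operator norm. The chaining bound of Krahmer, Mendelson and Rauhut~\cite{kmr}, combined with Dudley's entropy bound, states that
\begin{equation}\label{eq:kmr}
\E\sup_{A\in\mathcal A}|A\zeta|\leq C\Big(\sup_{A\in\mathcal A}|A|+\int_0^\infty\sqrt{\ln\mathsf n(s)}\,ds\Big),
\end{equation}
where $|A|$ is the Hilbert--Schmidt norm. The maps $\mathcal D_Q$ are contractions and satisfy $\|\mathcal D_Q-\mathcal D_{Q'}\|_\infty\leq2k\|Q-Q'\|_\infty$. A volume estimate gives $\mathsf n(s)\leq(C/s)^{N^2}$ for $s\leq2$, and $\mathsf n(s)=1$ for larger $s$. The integral is thus at most $Cn$.

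On all $2k$-forms, $|\mathcal D_Q|^2=\binom nk$. On the subspace of forms $e_1\wedge y$, the squared Hilbert--Schmidt norm is instead
\begin{equation}
\sum_{j_1<\dots<j_k}|\iota(b_{j_1}\wedge\dots\wedge b_{j_k})|^2=\sum_{j_1<\dots<j_k}\ \sum_{a=1}^k(P_{b_{j_a}})_{11}=\binom{n-1}{k-1}.
\end{equation}
Substituting these two values into Eq.~\eqref{eq:kmr} proves (iv).
\end{proof}

\end{document}
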